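# Sharp Starting Conditions for Schubert's Algorithm within the Newton Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's local convergence theorem for Schubert's sparse quasi-Newton algorithm is strengthened under its own hypothesis, a Lipschitz condition on each row of the Jacobian. Let $\mu$ be the normalised distance from the starting point to the solution. For every factor $0<\theta<1$ and every $\mu\le 2\theta/3$, we find the exact tolerance on the initial matrix that guarantees the error bound $\|e_k\|\le\theta^k\|e_0\|$. If the initial matrix is the Jacobian at the starting point, the algorithm converges superlinearly for all $\mu<2/3$, where Broyden required $\mu\le0.205$. This is the worst-case radius of Newton's method. It cannot be increased if the Lipschitz condition is assumed only on the ball through the starting point. If the condition holds on a ball twice as large, the worst-case radius of Schubert's algorithm strictly exceeds that of Newton's method.

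## 1. Introduction

Schubert's algorithm [2] adapts Broyden's method [3] to systems $f(x)=0$ whose Jacobian $J(x)$ has a known pattern of zeros. Its local convergence was proved by Broyden [1]. Let $s$ be a solution, let $A=J(s)$, and let $\alpha$ be the spectral norm of $A^{-1}$. Let $L^2=\sum L_i^2$, where $L_i$ is a Lipschitz constant for $\nabla f_i$. The errors in the iterate $x_k$ and the approximate Jacobian $B_k$ are $e_k=x_k-s$ and $E_k=B_k-A$. Using the Euclidean and Frobenius norms, put

$$\mu=\alpha L\|e_0\|,\qquad \sigma=\alpha\|E_0\|.$$

Broyden showed, for $0<\theta<1$, that

$$\|e_k\|\le\theta^k\|e_0\|,\qquad k=0,1,2,\dots, \tag{1.1}$$

provided that

$$\sigma^2\le\left(\frac{\theta-\frac12\mu}{1+\theta}\right)^2-\frac{\mu^2}{1-\theta^2}. \tag{1.2}$$

His main theorem is the case $\theta\simeq0.671$, which permits the largest value of $\mu$, about $0.244$. For $B_0=J(x_0)$ he obtained (1.1) with $\theta\simeq0.724$ when $\mu\le0.205$. The last term of (1.2) allows for the deterioration of $B_k$ during the iteration.

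Bounded deterioration became the standard method of analysis. Broyden, Dennis and Moré [4] used it to prove Q-superlinear convergence of the dense method. Marwil [5] proved the same for Schubert's algorithm, and Dennis and Walker [6] treated general least-change secant updates. These local theorems require the initial errors to be sufficiently small. There are also semilocal theorems, such as those in [5] and [7], whose hypotheses concern data at $x_0$.

The closest explicit local result known to us is that of Lin, Ye and Zhang [8, Theorem 1], for the dense method. They obtain the rate $\bigl(6(\sigma'+\sqrt{\mu'})/\sqrt k\bigr)^k$ when $32\mu'+\sigma'\le1/3$. Here $\sigma'=\|A^{-1}E_0\|$, and $\mu'$ is defined like $\mu$ but with a Lipschitz constant at $s$ in the spectral norm. For Newton's method the exact answer is known: by results of Rheinboldt [9] and of Traub and Woźniakowski [10], it converges for $\mu<2/3$ and can fail at $\mu=2/3$. We know of no corresponding exact local result for Schubert's algorithm or for Broyden's method.

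We prove the following for every dimension and every sparsity pattern.

* If $\mu\le2\theta/3$, the last term of (1.2) may be deleted, and the resulting tolerance on $\sigma$ is best possible (Theorem 1).
* If $B_0=J(x_0)$ and $\mu<2/3$, then (1.1) holds with $\theta=3\mu/2$. The constant $2/3$ is best possible when the Lipschitz condition is assumed only for $\|x-s\|\le\|e_0\|$ (Theorem 2).
* If the Lipschitz condition holds on a ball of radius $R<2/(3\alpha L)$ about $s$, we find the exact tolerance on $\sigma$ for each starting distance. It tends to $1$ as $x_0$ approaches $s$ (Theorem 3).
* In these three cases the convergence is Q-superlinear, with an explicit rate (Theorem 4).
* If $B_0=J(x_0)$ and the Lipschitz condition holds for $\|x-s\|\le2\|e_0\|$, the algorithm converges for all $\mu<\mu_*$, where $\mu_*$ is an absolute constant greater than $2/3$ (Theorem 5).

The main idea is that an iteration which makes little progress must remove part of the matrix error. We express this by a function of $\|E_k\|$ and the scaled error $\theta^{-k}\|e_k\|$ that never increases. No allowance for accumulated deterioration is then needed.

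Section 2 describes the algorithm and the hypothesis on $f$. Section 3 contains the convergence proofs, and Section 4 the examples that show sharpness. Section 5 discusses the scope of the results.

## 2. The Algorithm

Let $u_i$ be the $i$th coordinate vector of $\mathbb R^n$. Let $S_i$ be the diagonal matrix whose $j$th diagonal entry is $0$ if the pattern prescribes $\partial f_i/\partial x_j=0$, and is $1$ otherwise. A matrix $B$ *has the pattern* if $u_i^TB=u_i^TBS_i$ for all $i$. As in [1], we consider unit steps. One iteration takes $(x,B)$ to $(x_+,B_+)$ as follows.

1. Solve $Bp=-f(x)$ and put $x_+=x+p$.
2. Put $y=f(x_+)-f(x)$ and $p_i=S_ip$.
3. Put
$$B_+=B+\sum_{i:\,p_i\ne0}u_iu_i^T(y-Bp)\frac{p_i^T}{p_i^Tp_i}. \tag{2.1}$$

The update preserves the pattern. If every $S_i$ is the identity, this is Broyden's method. If $f(x_k)=0$, we stop and put $x_j=x_k$ for $j>k$. The algorithm is *well defined* if every matrix that it has to invert is nonsingular.

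We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_s$ for the spectral norm. Our hypothesis is that of [1], with the neighbourhood taken to be a ball.

**Hypothesis H($R$).** The function $f$ is continuously differentiable on $N=\{x:\|x-s\|\le R\}$, $f(s)=0$, and $A=J(s)$ is nonsingular. The matrices $B_0$ and $J(x)$, $x\in N$, have the pattern. For $x,z\in N$,

$$\|\nabla f_i(x)-\nabla f_i(z)\|\le L_i\|x-z\|,\qquad i=1,\dots,n, \tag{2.2}$$

and $L^2=\sum_i L_i^2>0$.

We keep the notation $\alpha,\mu,\sigma$ of Section 1, put $\omega=\alpha LR$, and assume that $e_0\neq0$. If $\omega<2$, then $s$ is the only zero of $f$ in $N$, because $\|f(s+e)\|\ge\|e\|/\alpha-\frac12L\|e\|^2$.

## 3. Local Convergence Proofs

**THEOREM 1.** *Let $0<\theta<1$. Assume that*

(1) *H($R$) holds with $R=\|e_0\|$,*

(2) $\mu\le 2\theta/3$,

(3) $\sigma\le(\theta-\frac12\mu)/(1+\theta)$.

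*Then the algorithm is well defined and $\|e_k\|\le\theta^k\|e_0\|$ for all $k$.*

*Proof.* We leave $R$ arbitrary until the end, since the argument will be used again. For any length $R_0>0$, the algorithm commutes with the substitution of $f(s+R_0x)/(LR_0^2)$ for $f(x)$ and of $B/(LR_0)$ for $B$. After this substitution we have

$$s=0,\qquad L=1,\qquad \|Av\|\ge\kappa\|v\|\quad\text{for all }v, \tag{3.1}$$

where $\kappa$ is the original value of $1/(\alpha LR_0)$. Except in Theorem 5 we take $R_0=R$. Then $N$ is the unit ball, $\kappa=1/\omega$ and $\|E_0\|=\kappa\sigma$.

Put $h(x)=f(x)-Ax$. The function $h_i$ and its gradient vanish at $0$, so $\|h(x)\|\le\frac12\|x\|^2$ on $N$. The pattern gives $h_i(x)=h_i(S_ix)$ on $N$. Steps 1 and 2 below are valid for a ball of any radius.

*Step 1. A bound for difference quotients.* For $m,d\ge0$ define

$$\Gamma(m,d)=\begin{cases}m,& d\le m,\\[2pt] (m^2+d^2)/(2d),& d>m.\end{cases}$$

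This function is continuous and nondecreasing in each variable, and

$$\Gamma\le\max(m,d),\qquad 2d\,\Gamma\le m^2+d^2. \tag{3.2}$$

Let $\eta$ be a real function on $N$ whose gradient has Lipschitz constant $1$, with $\eta(0)=0$ and $\nabla\eta(0)=0$. We claim that for distinct $x,z\in N$,

$$\frac{|\eta(x)-\eta(z)|}{\|x-z\|}\le\Gamma(m,d),\qquad m=\tfrac12\|x+z\|,\quad d=\tfrac12\|x-z\|. \tag{3.3}$$

If $d\ge m$, this follows from $|\eta(x)|+|\eta(z)|\le\frac12(\|x\|^2+\|z\|^2)=m^2+d^2$.

Suppose that $d<m$. Introduce the unit vectors $g=(x+z)/(2m)$ and $g'=(x-z)/(2d)$, and put

$$v=\tfrac12(m+d)(g+g'),\qquad v'=\tfrac12(m+d)(g-g'),\qquad \lambda=\frac{m-d}{m+d}\in(0,1).$$

Then $v^Tv'=0$ and $\|v\|^2+\|v'\|^2=(m+d)^2$, while $x=v+\lambda v'$ and $z=\lambda v+v'$. In particular $\lambda v$ and $\lambda v'$ lie in $N$. So does

$$\bar x=\lambda(v+v')=\lambda x+(1-\lambda)(\lambda v')=\lambda z+(1-\lambda)(\lambda v).$$

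The error at $\bar x$ of the linear interpolant of $\eta$ between $x$ and $\lambda v'$ is at most $\frac12\lambda(1-\lambda)\|v\|^2$. Also $|\eta(\lambda v')|\le\frac12\lambda^2\|v'\|^2$. Hence

$$|\eta(\bar x)-\lambda\eta(x)|\le\tfrac12\lambda(1-\lambda)\bigl(\|v\|^2+\lambda\|v'\|^2\bigr).$$

In the same way,

$$|\eta(\bar x)-\lambda\eta(z)|\le\tfrac12\lambda(1-\lambda)\bigl(\|v'\|^2+\lambda\|v\|^2\bigr).$$

Adding and dividing by $\lambda$ gives $|\eta(x)-\eta(z)|\le\frac12(1-\lambda^2)(m+d)^2=2md$, which is (3.3).

*Step 2. One iteration.* Let $x\in N$, let $B=A+E$ be nonsingular and have the pattern, and let $z=x+p$ be the next iterate. From $Bp=-f(x)$ we get

$$Az=-h(x)-Ep. \tag{3.4}$$

Let $P_i=p_ip_i^T/p_i^Tp_i$, with $P_i=0$ if $p_i=0$, and define $a\ge0$ by

$$a^2=\sum_i\|u_i^TEP_i\|^2.$$

Clearly $a\le\|E\|$. Let $m,d$ be as in (3.3). Since $|u_i^TEp|=\|u_i^TEP_i\|\,\|p_i\|$ and $\|p_i\|\le2d$, Eq. (3.4) gives

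$$\kappa\|z\|\le\tfrac12\|x\|^2+2ad. \tag{3.5}$$

Now suppose that $z\in N$. If $p_i\ne0$, then by (2.1)

$$u_i^TE_+=u_i^TE(I-P_i)+\bigl(h_i(S_iz)-h_i(S_ix)\bigr)\frac{p_i^T}{p_i^Tp_i}.$$

As Broyden observed [1], the two terms are orthogonal. Apply (3.3) to $h_i/L_i$ at the points $S_ix$ and $S_iz$. Projection by $S_i$ increases neither $m$ nor $d$, so the second term has norm at most $L_i\Gamma(m,d)$. This is also true if $L_i=0$, for then $h_i=0$. Rows with $p_i=0$ do not change. Summing over $i$, we obtain

$$\|E_+\|^2\le\|E\|^2-a^2+\Gamma(m,d)^2. \tag{3.6}$$

*Step 3. Lower bounds for $a^2-\Gamma^2$.* This step concerns real numbers only. Let $0<r\le1$, $0\le t\le1$ and $w=\frac12(r^2+t^2)$. Let $a,m,d$ be any nonnegative numbers with

$$m^2+d^2\le w,\qquad 2d\le r+t, \tag{3.7}$$

and write $\Gamma=\Gamma(m,d)$. For every real $c\le 2ad$ we have

$$a^2-\Gamma^2\ge\begin{cases}(c^2-w^2)/(r+t)^2,& c\ge w,\\[2pt] c-w,& c\le w.\end{cases} \tag{3.8}$$

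Indeed, if $c\ge w$, then $d>0$ and (3.2) gives $a^2-\Gamma^2\ge(c^2-w^2)/(4d^2)$. The first case follows from (3.7). Let $c\le w$. If $d\le m$, then $a^2-\Gamma^2=a^2-m^2\ge2ad-d^2-m^2\ge c-w$. If $d>m$, then $\Gamma\le d$, and either $a\ge\Gamma$ or $\Gamma^2-a^2\le2d(\Gamma-a)\le w-c$. This proves (3.8).

Next let $K\ge3/2$ and define

$$\phi(t)=\frac{K-\frac12t^2}{1+t}=\frac{1-t}{2}+\frac{K-\frac12}{1+t}.$$

We have $\phi(1)\ge\frac12$, and $-\phi'>\frac34$ on $[0,1)$. Therefore

$$\phi(t)\ge\tfrac14(5-3t)\quad\text{on }[0,1],\text{ with strict inequality for }t<1. \tag{3.9}$$

We claim that *if (3.7) holds and $2ad\ge Kt-\frac12r^2$, then*

$$a^2-\Gamma^2\ge\phi(r)^2-\phi(t)^2+\tfrac14\max(r-t,0). \tag{3.10}$$

Take $c=Kt-\frac12r^2$, so that $c-w=Kt-r^2-\frac12t^2$.

Suppose first that $t<r$. Since $Kt\ge\frac32rt$, inequality (3.8) gives

$$a^2-\Gamma^2\ge\min(c-w,0)\ge-(r-t)(r-\tfrac12t).$$

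By (3.9) and the bound on $\phi'$,

$$\phi(t)^2-\phi(r)^2\ge\tfrac3{16}(r-t)(10-3r-3t).$$

The two right-hand sides add up to $\frac1{16}(r-t)(30-25r-t)\ge\frac14(r-t)$, as required.

Suppose now that $t\ge r$. Then $c-w\ge t^2-r^2\ge0$ and $w/(r+t)\le\frac12t$. With $\beta=c/(r+t)$, inequality (3.8) gives

$$a^2-\Gamma^2\ge\beta^2-\tfrac14t^2. \tag{3.11}$$

By direct calculation,

$$0\le\phi(r)-\beta=\frac{r(1-t)(K+\frac12r)}{(1+r)(r+t)}\le\frac{(1-t)(K+\frac12r)}{2(1+t)}.$$

The last inequality holds because $(1+r)(r+t)-2r(1+t)=(t-r)(1-r)\ge0$. Since $(K+\frac12r)\phi(r)\le K^2$, it follows that

$$\phi(r)^2-\beta^2\le2\phi(r)\bigl(\phi(r)-\beta\bigr)\le K^2\,\frac{1-t}{1+t}. \tag{3.12}$$

Finally, $K^2-K\ge\frac34$, and so

$$\phi(t)^2-\frac{t^2}4-K^2\,\frac{1-t}{1+t}=\frac{t^2\left(K^2-K-\frac14-\frac12t\right)}{(1+t)^2}\ge0. \tag{3.13}$$

Inequalities (3.11)–(3.13) give (3.10).

*Step 4. The induction.* Suppose that $K=\kappa\theta\ge3/2$, and define

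$$\psi(t)=\frac{K-\frac12t^2}{\theta+t},\qquad \Delta=\psi(1)^2-\phi(1)^2\ge0,\qquad t_k=\theta^{-k}\|e_k\|.$$

We show that *if $e_k\ne0$ and*

$$t_k\le1,\qquad \|E_k\|^2-\phi(t_k)^2\le\Delta, \tag{3.14}$$

*then $B_k$ is nonsingular and (3.14) holds with $k+1$ in place of $k$.*

Replace $f(x)$ by $\theta^{-k}f(\theta^kx)$. This leaves $A$, $B_k$ and $B_{k+1}$ unchanged, and the constants $L_i$ remain valid on the unit ball. The current iterate $x$ now has norm $r=t_k$.

The function

$$\psi(t)^2-\phi(t)^2=(K-\tfrac12t^2)^2\bigl[(\theta+t)^{-2}-(1+t)^{-2}\bigr]$$

is nonincreasing on $[0,1]$, so it is at least $\Delta$ there. Thus (3.14) gives $\|E_k\|\le\psi(r)<\psi(0)=\kappa$, and $B_k$ is nonsingular. By (3.5), the next iterate $z$ satisfies

$$\|z\|\le\frac{r\|E_k\|+\frac12r^2}{\kappa-\|E_k\|}\le\theta,$$

the second inequality being equivalent to $\|E_k\|\le\psi(r)$. Hence $z\in N$, and $\|z\|=\theta t$ with $t=t_{k+1}\le1$.

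The numbers $m,d$ of this iteration satisfy (3.7), and (3.5) says that $2ad\ge Kt-\frac12r^2$. From (3.6) and (3.10) we conclude that

$$\|E_{k+1}\|^2-\phi(t_{k+1})^2\le\|E_k\|^2-\phi(t_k)^2.$$

This completes the inductive step.

Under the conditions of the theorem, $t_0=1$ and $K=\theta/\mu\ge3/2$. Condition (3) becomes $\|E_0\|\le\psi(1)$, which is (3.14) for $k=0$. Therefore $t_k\le1$ for all $k$. ∎

Inequality (1.2) implies $\mu\le|\theta-\frac12\mu|$, and hence $\mu\le2\theta/3$. Theorem 1 therefore contains Broyden's result for every $\theta$. For his value $\theta\simeq0.671$, the admissible $\mu$ rises from $0.244$ to $0.447$. At $\mu=0.244$ his condition requires $B_0$ to be essentially equal to $A$, whereas condition (3) allows $\sigma=0.328$. Letting $\theta$ approach $1$, we obtain convergence whenever $\mu<2/3$ and $4\sigma+\mu<2$.

**THEOREM 2.** *Assume that*

(1) *H($R$) holds with $R=\|e_0\|$,*

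(2) $B_0=J(x_0)$,

(3) $\mu<2/3$.

*Then the algorithm is well defined and $\|e_k\|\le\theta^k\|e_0\|$ for all $k$, where $\theta=3\mu/2$.*

*Proof.* The initial matrix may violate (3.14). We show that (3.14) holds after one iteration.

Normalise as in (3.1) with $\|e_0\|=1$, and use the notation of Step 2 with $x=e_0$, $z=e_1$ and $E=E_0$. For the moment assume only that $\kappa>1$. We have $\|E\|\le1$, so $B_0$ is nonsingular. Taylor expansion about $x$ gives $\|h(x)-Ex\|\le\frac12$. Hence, by (3.4),

$$\|z\|\le\frac1{2(\kappa-1)}. \tag{3.15}$$

Define $b\in[0,1]$ by $b^2=1-\|E\|^2+a^2$. We claim that, if $z\in N$,

$$\|E_1\|^2\le1-b^2+\Gamma(m,d)^2,\qquad 2bd\ge(2\kappa-1)\|z\|. \tag{3.16}$$

The first inequality is (3.6). For the second, take a row with $L_i>0$, and put $\eta=h_i/L_i$ and $g=\nabla\eta(x)$. Then $u_i^TE=L_ig^T$ and $\|g\|\le1$. The two points $\frac12(x\pm g)$ lie in the unit ball. Comparing the Taylor expansions of $\eta$ about $0$ and about $x$ at these points gives

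$$\bigl|\eta(x)-\tfrac12g^Tx\pm\tfrac12\|g\|^2\bigr|\le\tfrac14(1+\|g\|^2).$$

Since this holds for both signs,

$$|2\eta(x)-g^Tx|\le\tfrac12(1-\|g\|^2). \tag{3.17}$$

This is the known interpolation inequality for functions with Lipschitz gradient [11], [12]. We have included the derivation to show that only points of the ball are needed.

Put $a_i=\|P_ig\|$ and $b_i=(1-\|g\|^2+a_i^2)^{1/2}$. Then

$$a_i\le b_i\le1,\qquad |g^Tp|\le2a_id,\qquad \|g\|\le\tfrac12(1+\|g\|^2)=1-\tfrac12(b_i^2-a_i^2).$$

Since $2(\eta(x)+g^Tp)=(2\eta(x)-g^Tx)+g^Tp+g^Tz$, inequality (3.17) yields

$$2|\eta(x)+g^Tp|\le\|z\|+2a_id+\tfrac12(1-\|z\|)(b_i^2-a_i^2)\le\|z\|+2b_id.$$

In the last step we used $1-\|z\|\le2d$ and $\frac12(b_i^2-a_i^2)\le b_i-a_i$.

By (3.4), the $i$th component of $-Az$ is $L_i(\eta(x)+g^Tp)$. If $L_i=0$, this component and the row $u_i^TE$ both vanish. Moreover $\sum L_i^2=1$ and $\sum L_i^2b_i^2=b^2$. The triangle inequality now gives $2\kappa\|z\|\le2\|Az\|\le\|z\|+2bd$, which proves (3.16).

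Under the conditions of the theorem, $\kappa>3/2$ and $K=\kappa\theta=3/2$. By (3.15), $\|z\|\le3/(2\kappa)=\theta$. Thus $z\in N$, and $\|z\|=\theta t$ with $t=t_1\le1$. From (3.16) we have $2bd\ge(3-\theta)t\ge2t$. Apply (3.8) with $r=1$ and $c=2t$, and with $b$ in place of $a$.

If $2t\le w$, then

$$1-b^2+\Gamma^2\le\tfrac32-2t+\tfrac12t^2\le\tfrac1{16}(5-3t)^2.$$

If $2t\ge w$, then

$$1-b^2+\Gamma^2\le1-\frac{4t^2-\frac14(1+t^2)^2}{(1+t)^2}=\frac{(5-3t)^2}{16}-\frac{(1-t)^2(5-2t+5t^2)}{16(1+t)^2}.$$

So, *whenever (3.7) holds with $r=1$ and $2bd\ge2t$, we have*

$$1-b^2+\Gamma^2\le\tfrac1{16}(5-3t)^2. \tag{3.18}$$

By (3.16), (3.18) and (3.9), $\|E_1\|\le\phi(t_1)$. Hence (3.14) holds for $k=1$, and Step 4 completes the proof. ∎

If $x_0$ lies inside the ball on which the Lipschitz condition holds, the error has room to increase temporarily, and a poorer initial matrix can be tolerated.

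**THEOREM 3.** *Assume that*

(1) *H($R$) holds and $\omega=\alpha LR<2/3$,*

(2) $\rho=\|e_0\|/R\le1$,

(3) $\sigma<(1-\frac12\omega\rho^2)/(1+\rho)$.

*Then the algorithm is well defined and $\|e_k\|\le\theta^kR$ for all $k$, where*

$$\theta=\max\left\{\tfrac32\omega,\ \sigma(1+\rho)+\tfrac12\omega\rho^2\right\}<1.$$

*Proof.* After normalisation, $K=\theta/\omega\ge3/2$ and $t_0=\rho$. The choice of $\theta$ gives $\|E_0\|=\sigma/\omega\le\phi(\rho)$. Thus (3.14) holds for $k=0$, and Step 4 applies. ∎

Suppose in particular that H($R$) holds for some $R\ge2/(3\alpha L)$. Applying Theorem 3 with a radius slightly less than $2/(3\alpha L)$ shows that the iterates remain in $N$ and converge to $s$ whenever

$$\mu<\frac23,\qquad \sigma<\frac{4-3\mu^2}{4+6\mu}. \tag{3.19}$$

We next show that the convergence is superlinear throughout these regions. The summation argument is that of [4] and [5], and the passage to an explicit rate follows [8].

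**THEOREM 4.** *Assume the conditions of Theorem 1, 2 or 3, with the corresponding $R$ and $\theta$. Put $q_k=\|e_{k+1}\|/\|e_k\|$, with $q_k=0$ if $e_k=0$, and*

$$C=\frac{3}{2(1-\sqrt\theta)}\left(\sigma^2+\frac{\omega^2}{1-\theta^2}\right)^{1/2}.$$

*Then $\sum_kq_k^2\le C^2$. In particular the convergence is Q-superlinear, and*

$$\|e_k\|\le\bigl(C/\sqrt k\bigr)^k\|e_0\|,\qquad k\ge1.$$

*Proof.* Normalise so that $R=L=1$, and consider the indices $k$ with $e_k\ne0$. Inequality (3.14) gives

$$\omega^2\|E_k\|^2\le\omega^2(K^2+\Delta)\le\theta^2\left(\frac34+\frac1{(1+\theta)^2}\right)\le\theta.$$

The bound $\omega\|E_k\|\le\sqrt\theta$ also holds for $k=0$ in Theorem 2, where $\omega\|E_0\|\le\mu<\theta$.

Let $a_k$ and $\Gamma_k$ be the quantities of Step 2 for iteration $k$. By (3.2), $\Gamma_k\le\theta^k$. Summing (3.6) therefore gives

$$\sum_k(\omega a_k)^2\le D^2,\qquad\text{where } D^2=\sigma^2+\frac{\omega^2}{1-\theta^2}.$$

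By (3.5), $q_k\le\omega a_k(1+q_k)+\frac12\omega\theta^k$. Since $\omega a_k\le\sqrt\theta$, we obtain

$$(1-\sqrt\theta)\,q_k\le\omega a_k+\tfrac12\omega\theta^k.$$

The sequence on the right has $\ell^2$ norm at most $\frac32D$, so $\sum q_k^2\le C^2$. The last assertion follows from the inequality of the arithmetic and geometric means, applied to $q_0^2,\dots,q_{k-1}^2$. ∎

At $\mu=2/3$ the first step of Newton's method can reflect $x_0$ through the solution. For a secant method this is a favourable event, because the solution then lies midway between two interpolation points. This leads to our last result.

**THEOREM 5.** *There is a constant $\mu_*>2/3$, independent of $n$, of the pattern and of $f$, with the following property. If*

(1) *H($R$) holds with $R=2\|e_0\|$,*

(2) $B_0=J(x_0)$,

(3) $\mu<\mu_*$,

*then the algorithm is well defined, and its iterates remain in $N$ and converge Q-superlinearly to $s$.*

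*Proof.* Suppose not. By Theorems 2 and 4, there is then a sequence of problems for which the conclusion fails and for which $\mu\ge2/3$ and $\mu\to2/3$. The dimension and the pattern may vary along the sequence; we shall take limits of real numbers only.

Normalise each problem with $R_0=\|e_0\|$. Then $N$ has radius $2$, $\kappa\le3/2$ and $\kappa\to3/2$. Write $r_k=\|e_k\|$ and $\epsilon_k=\|E_k\|$. By (3.19) and Theorem 4, applied with $(x_k,B_k)$ as the starting pair, a problem cannot fail if it reaches, without leaving $N$, an index $k$ with

$$r_k<\tfrac23\kappa,\qquad \epsilon_k<\frac{4\kappa^2-3r_k^2}{4\kappa+6r_k}.$$

For $\kappa=3/2$ these inequalities define the set

$$\Omega=\{(r,\epsilon):0\le r<1,\ 0\le\epsilon<\phi(r)\},$$

where $\phi$ is formed with $K=3/2$. The inequalities are strict and continuous in $\kappa$. We therefore have a contradiction if, along a subsequence, the iterates up to $x_k$ lie in $N$ and $(r_k,\epsilon_k)$ tends to a point of $\Omega$, for $k=1$ or $k=2$.

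By (3.15), $\limsup r_1\le1$, so eventually $x_1\in N$. Pass to a subsequence along which $r_1$, $\epsilon_1$ and the numbers $m,d,b$ of the first iteration converge, and denote limits by bars. The limits satisfy (3.7) with $r=1$ and $t=\bar r_1$, and $2\bar b\bar d\ge2\bar r_1$ by (3.16). From (3.16) and (3.18) we get $\bar\epsilon_1\le\frac14(5-3\bar r_1)$. If $\bar r_1<1$, then $(\bar r_1,\bar\epsilon_1)\in\Omega$ by (3.9).

It remains to consider $\bar r_1=1$. Then $\bar\epsilon_1\le\frac12$, so $B_1$ is eventually nonsingular. Also $\bar b\bar d\ge1$, $\bar b\le1$ and $\bar m^2+\bar d^2\le1$, which force $\bar m=0$.

The update (2.1) satisfies $B_1p=y$; in a row with $p_i=0$ both sides vanish. Hence the affine map $\ell(v)=h(e_1)+E_1(v-e_1)$ agrees with $h$ at $e_0$ and $e_1$. Their midpoint has norm $m$, and the value of $\ell$ there has norm at most $\frac14(1+r_1^2)$. Since $Ae_2=-\ell(e_2)$ by (3.4),

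$$\kappa r_2\le\tfrac14(1+r_1^2)+\epsilon_1(r_2+m).$$

It follows that $\limsup r_2\le\frac12$, and eventually $x_2\in N$.

Pass to a further subsequence along which $r_2$, $\epsilon_2$ and the numbers $a,m,d$ of the second iteration converge. By (3.5), their limits satisfy the hypotheses of (3.10) with $K=3/2$, $r=1$ and $t=\bar r_2\le\frac12$. With (3.6), and since $\bar\epsilon_1\le\frac12=\phi(1)$, this gives

$$\bar\epsilon_2^{\,2}\le\bar\epsilon_1^{\,2}-\phi(1)^2+\phi(\bar r_2)^2-\tfrac18<\phi(\bar r_2)^2.$$

Thus $(\bar r_2,\bar\epsilon_2)\in\Omega$, which is the required contradiction. ∎

## 4. Extremal Examples

The following examples are scalar, with $s=0$ and $\alpha=L=1$. They extend to every dimension and every pattern that admits a nonsingular matrix. After a permutation of the variables, such a pattern includes the diagonal. One then appends the equations $f_i(x)=u_i^Tx$ for $i\ge2$, with exact initial values and exact rows of $B_0$.

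*Example 1. The tolerance on the initial matrix.* Let $f(x)=x+\frac12x^2$, $x_0=\mu$ and $B_0=1-\sigma$, where $0\le\sigma<1$. Then

$$x_1=-\mu\,\frac{\sigma+\frac12\mu}{1-\sigma}.$$

We have $|x_1|>\theta|x_0|$ exactly when $\sigma>(\theta-\frac12\mu)/(1+\theta)$. Thus condition (3) of Theorem 1 cannot be weakened for any admissible pair $(\theta,\mu)$.

Similarly, with $\omega=R$ and $\rho=\mu/R$, we have $|x_1|>R$ exactly when $\sigma>(1-\frac12\omega\rho^2)/(1+\rho)$. Hypothesis H($R$) places no restriction on $f$ outside $N$. We may therefore alter $f$ smoothly near $x_1$ so that $f(x_1)=0$, and the algorithm then stops at a point other than $s$. Thus the bound in condition (3) of Theorem 3 cannot be increased, even if convergence to $s$ is all that is required.

*Example 2. The radius.* Let $f(x)=x-\frac12x|x|$, the standard extremal function for Newton's method (compare [10]). Let $x_0=\mu<1$ and $B_0=f'(x_0)$. Then

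$$x_1=-\frac{\mu^2}{2(1-\mu)}.$$

If $\mu\ge2/3$, then $|x_1|\ge|x_0|$, and (1.1) fails for every $\theta<1$. If $\mu>2/3$, an alteration of $f$ as in Example 1 prevents convergence to $s$ while preserving H($\|e_0\|$). So the constant in Theorem 2 is best possible.

The unaltered function satisfies H($R$) for every $R$. For $\mu=2/3$, Newton's method cycles between $2/3$ and $-2/3$. On the class of problems in Theorem 5, the worst-case radius of Newton's method is therefore exactly $2/3$, and that of Schubert's algorithm is strictly larger. For $\mu=2\sqrt2-2$ we get $x_1=-2$, which is another zero of $f$. Hence the best constant in Theorem 5 satisfies

$$2/3<\mu_*\le2\sqrt2-2<0.829.$$

## 5. Discussion and Conclusions

In the ranges covered by Theorems 1 and 3, the tolerance on $B_0$ is determined by the worst case of the first iteration. The later updates impose no further restriction, whatever the dimension or the pattern. Theorem 2 shows that evaluating the Jacobian once, and updating it thereafter, gives the same worst-case radius as evaluating it at every step.

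These comparisons with Newton's method refer to the class defined by Broyden's constant $L$. The theorem for Newton's method also holds with the Lipschitz constant of $J$ in the spectral norm, which for a particular problem may be smaller than $L$. We do not claim Theorems 2 and 5 with that constant.

For the dense method, Theorems 1 and 3 and the corresponding cases of Theorem 4 do hold with the spectral Lipschitz constant. In that case every $p_i$ equals $p$, and (3.6) follows by applying (3.3) to $v^Th$ for each unit vector $v$. The rest of the argument is unchanged. The dense method is also invariant under multiplication of $f$ and $B_0$ by $A^{-1}$. One may therefore take $\sigma=\|A^{-1}E_0\|$ and replace $\alpha L$ by the spectral Lipschitz constant of $A^{-1}J$. The resulting region $\mu<2/3$, $4\sigma+\mu<2$ compares with $32\mu'+\sigma'\le1/3$ in [8], although [8] requires the Lipschitz inequality only when one of the two points is $s$.

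Two constants remain undetermined. The first is $\mu_*$, for which our proof gives no explicit value above $2/3$.

The second is the best form of condition (2) in Theorem 1, which we do not claim to be optimal. Consider $B_0=A$ and $R=\|e_0\|$. If $2/3\le\mu\le5/6$, then (3.2), (3.5) and (3.6) give $\alpha L\|e_1\|\le25/72$ and $\alpha\|E_1\|\le85/144$. These values satisfy (3.19), so the iterates remain in $N$ and converge. On the other hand, for $f(x)=x-\frac12x^2$ and $B_0=1$ we have $x_1=\frac12x_0^2$ and $x_2=-x_0x_1/(2-x_0-x_1)$, and $x_2$ lies outside $N$ when $x_0$ is slightly greater than $1$. The optimal bound on $\mu$ for convergence with $B_0=A$, for which [1] gives $0.244$, therefore lies between $5/6$ and $1$.
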